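# Lossless Port-Hamiltonian Discretization of 1D Hardening Wave Equations: Convergence to Entropy Solutions beyond Shock Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a lossless spatial discretization can capture shocks. The system considered is a boundary controlled 1D wave equation with quadratic kinetic energy and a hardening constitutive law. A port-Hamiltonian element is defined that inherits the Dirac structure, matches the Hamiltonian exactly and contains an undamped oscillator whose frequency is given explicitly in terms of the mesh. Take any sequence of meshes of vanishing size, any bounded initial data, suitably discretized, and any $C^1$ input. Then the aggregated models converge along subsequences, on every finite time interval, to entropy solutions. The convergence is strong in the strain and weak in the momentum. The energy dissipated by the limit is recovered exactly as the energy of fine-scale oscillations.

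## 1 Introduction

Numerical models of physical systems are expected to respect the laws from which these systems were derived, and conservation of energy is the law asked for most often. For nonlinear waves this expectation meets a basic difficulty. Solutions develop shocks, the physically relevant solutions lose mechanical energy in these shocks, and a lossless model has no way to lose it. Shock capturing methods therefore add numerical dissipation to their energy conserving part [1].

The port-Hamiltonian formulation [2] separates the energy of a system from a linear interconnection structure. Mixed and partitioned finite elements that retain this separation were developed in [3], [4]. Van Huijgevoort, Weiland and Zwart [5] place a fictitious point in every element and obtain models with $4N$ states that inherit the Dirac structure and match a nonlinear Hamiltonian on any mesh. They leave open whether these models and their Hamiltonians converge as $N\to\infty$. For linear systems, the behavior of lossless models under refinement is understood in detail [6], [7]. For nonlinear systems, energy conserving schemes are known to converge while the solution is smooth [8], [9]. Near discontinuities, port-Hamiltonian models have been supplied with viscosity [10].

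Beyond shock formation the question goes back to von Neumann [11]. He proposed to compute shocks with a conservative chain of masses and springs, to take weak limits, and to read the oscillations of the chain as heat. Lax [12] gave evidence that the weak limits of such schemes are wrong. Blanc and Josien [13] proved non-convergence for the classical chain under convexity and boundedness hypotheses. The positive results for particle chains in [14], [15] rely on a strong noise that does not conserve energy.

This paper carries out von Neumann's proposal for a modified chain, and for the energy density $\frac12p^2+W(q)$ with a hardening $W$. The discretization (i) is deterministic, lossless and satisfies both structural requirements of [5], (ii) converges along subsequences, on arbitrary meshes and for large data and inputs, to solutions that satisfy every convex entropy inequality, and (iii) stores the dissipated energy as heat at the place where it was dissipated. We know of no earlier energy conserving scheme for which this has been proved. We also show that the element of [5] cannot converge in the same sense to a solution that dissipates energy.

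The new element uses the fictitious point to hold a resonator. It is classical that many undamped oscillators can imitate a linear damper for a finite time [16]–[18]. The difficulty here is to make a linear mechanism enforce infinitely many nonlinear entropy inequalities. The key observation is that, when the frequencies have a density proportional to $(1+\tau^2\omega^2)^{-2}$, the averaged dynamics is the Yosida approximation of the nonlinear wave equation. Like the implicit Euler method [19], this approximation dissipates all convex entropies. Invariant regions [20] and compensated compactness [21] then become available.

Section 2 states the problem and Section 3 describes the distributed system. The discretization and the main theorem are in Section 4. Section 5 treats the case of zero input, and Section 6 concludes. The two longer proofs are in the appendices.

## 2 Problem formulation

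Let $\mathcal F$ and $\mathcal E$ be spaces of flows and efforts, with power pairing $\langle e\mid f\rangle$. A subspace $\mathcal D\subset\mathcal F\times\mathcal E$ is a *Dirac structure* if it equals its orthogonal complement for the form $\langle e_1\mid f_2\rangle+\langle e_2\mid f_1\rangle$. In finite dimensions this means that $\langle e\mid f\rangle=0$ on $\mathcal D$ and $\dim\mathcal D=\dim\mathcal F$. Together with a Hamiltonian $H$, it defines a system $\Sigma$ with state $x$, input $u$ and output $y$ by

$$\big((-\dot x,u),(\delta_xH(x),y)\big)\in\mathcal D .\tag{1}$$

Smooth trajectories satisfy $\dot H=u^\top y$. We seek models $\Sigma_N=(\mathcal D_N,H_N)$, aggregated from $N$ elements, with three properties. The first two are those of [5].

- **Requirement 1.** $\mathcal D_N$ is a Dirac structure on a finite dimensional subspace $\mathcal F_N\times\mathcal E_N$ with the inherited pairing. Moreover $\pi_N\mathcal D\subseteq\mathcal D_N$, where $\pi_N$ is a projection onto this subspace that acts separately on flows and efforts.
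- **Requirement 2.** $H_N$ is the restriction of $H$ to a finite dimensional state space.
- **Requirement 3.** Under mesh refinement, the trajectories of $\Sigma_N$ converge along subsequences, on every finite time interval, to entropy solutions of $\Sigma$.

If the limit dissipates energy, the first two requirements exclude convergence in energy. Some part of the state must then converge only weakly.

## 3 The distributed system in state space coordinates

### 3.1 The hardening wave equation

Let $Z=[0,1]$ and $x=(p,q)$, and set

$$H(x)=\int_Z\mathcal H(x)\,dz,\qquad \mathcal H(p,q)=\tfrac12p^2+W(q),\qquad\sigma:=W'.$$

The power pairing is $\int_Z(e^pf^p+e^qf^q)+u^\top y$. The Stokes–Dirac structure $\mathcal D$ consists of the efforts $e^p,e^q\in H^1(Z)$ with

$$f^p=-\partial_ze^q,\quad f^q=-\partial_ze^p,\quad u=(u_L,u_R)=(e^p(0),e^p(1)),\quad y=(y_L,y_R)=(-e^q(0),e^q(1)).$$

Then (1) becomes

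$$\partial_tx=\partial_zG(x),\qquad G(p,q):=(\sigma(q),p).\tag{2}$$

This describes a nonlinear bar with momentum $p$ and strain $q$, driven by its end velocities. It also describes a transmission line with nonlinear capacitance, driven by its end currents. Throughout, $W$ is smooth and *hardening*:

$$W(0)=\sigma(0)=0,\qquad\sigma'(0)>0,\qquad q\sigma''(q)>0\ \ (q\ne0),\qquad|\sigma''|\le C\sigma'.\tag{W}$$

An example is the Fermi–Pasta–Ulam–Tsingou potential $\frac12q^2+\frac\beta4q^4$ with $\beta>0$. Put $\Phi(q)=\int_0^q\sqrt{\sigma'}$. It follows from (W) by integration that

$$\sigma'\ge\sigma'(0),\qquad|\sigma|\le C(1+W),\qquad\Phi'\le C(1+|\Phi|),\qquad|\Phi|\text{ is convex}.\tag{3}$$

### 3.2 Entropy solutions

An *entropy pair* is a pair $\eta,\psi\in C^2(\mathbb R^2)$ with $\nabla\psi=\nabla\eta\,DG$. Examples are $(q,p)$, $(p,\sigma(q))$ and $(\mathcal H,p\sigma(q))$. For $\varphi\in C_c^1([0,\infty)\times Z)$, write $\varphi_L,\varphi_R$ for the traces at $z=0,1$ and put

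$$\mathcal L_\eta(\varphi):=\iint\big(\eta(x)\varphi_t-\psi(x)\varphi_z\big)\,dz\,dt+\int_Z\eta(x_0)\varphi(0,\cdot)\,dz .$$

**Definition 1.** Let $x_0\in L^\infty(Z)^2$ and $u\in C^1([0,\infty))^2$. A pair $(x,y)$, bounded on finite time intervals, is a *weak solution* if for all $\varphi$

$$\mathcal L_q(\varphi)+\int(u_R\varphi_R-u_L\varphi_L)\,dt=0,\qquad\mathcal L_p(\varphi)+\int(y_R\varphi_R+y_L\varphi_L)\,dt=0 .$$

It is an *entropy solution* if two further conditions hold. First, $\mathcal L_\eta(\varphi)\ge0$ for every convex entropy $\eta$ and every $\varphi\ge0$ with $\varphi_L=\varphi_R=0$. Second, there is a Radon measure $\mu\ge0$ on $[0,\infty)\times Z$, the *dissipation measure*, such that for all $\varphi$

$$\mathcal L_{\mathcal H}(\varphi)+\int(u_Ry_R\varphi_R+u_Ly_L\varphi_L)\,dt=\int\varphi\,d\mu .\tag{4}$$

In particular, for almost every $t$,

$$H(x(t))+\mu([0,t]\times Z)=H(x_0)+\int_0^tu^\top y\,ds.\tag{5}$$

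The energy inequality alone would be a much weaker condition; see [22]. The only deep result that we use is the following combination of Murat's lemma [23] and DiPerna's theorem [21]; see also [24, §17.7].

**Proposition 1.** *Assume (W). Let $\mathcal O\subset\mathbb R^2$ be bounded and open, and let $X_n$ be bounded in $L^\infty(\mathcal O)^2$. Suppose that, for every entropy pair, $\partial_t\eta(X_n)-\partial_z\psi(X_n)$ is the sum of a sequence that tends to zero in $H^{-1}(\mathcal O)$ and a bounded sequence of measures. Then a subsequence of $X_n$ converges almost everywhere.*

## 4 Discretization in 1D

### 4.1 Dirac structure of the component systems

Consider an element $[a,b]$ with length $l$ and midpoint $m$, and fix a frequency $\omega>0$. Flows and efforts are constant on each half of the element. Subscripts $-$ and $+$ denote their values on $[a,m]$ and $[m,b]$. Let $\mathcal D_{ab}$ be the image of the parameters $(e^p_a,e^p_m,e^p_b,e^q_a,e^q_m,e^q_b)\in\mathbb R^6$ under

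$$\begin{aligned}
&f^p_-=\tfrac2l(e^q_a-e^q_m),&&f^p_+=\tfrac2l(e^q_m-e^q_b),&&f^q_-=\tfrac2l(e^p_a-e^p_m),&&f^q_+=\tfrac2l(e^p_m-e^p_b),\\
&e^p_-=e^p_m+f^p_+/\omega,&&e^p_+=e^p_m-f^p_-/\omega,&&e^q_-=e^q_a,&&e^q_+=e^q_b,
\end{aligned}\tag{6}$$

with ports $u=(e^p_a,e^p_b)$ and $y=(-e^q_a,e^q_b)$. The first line consists of differences over half elements, as in [5]. The terms with $1/\omega$ are new. They form a gyrator between the two halves.

Define $\pi_{ab}$ as follows. It leaves the ports unchanged and averages the flows over each half. It maps efforts that are $H^1$ on each half to

$$\begin{aligned}
e^p_-&=e^p(m^-)+\tfrac{2}{l\omega}\big(e^q(m^+)-e^q(b)\big),& e^q_-&=e^q(a),\\
e^p_+&=e^p(m^+)-\tfrac{2}{l\omega}\big(e^q(a)-e^q(m^-)\big),& e^q_+&=e^q(b).
\end{aligned}$$

**Proposition 2.** *$\mathcal D_{ab}$ is a Dirac structure. The map $\pi_{ab}$ is a projection, and it maps the Stokes–Dirac structure of $[a,b]$ onto $\mathcal D_{ab}$.*

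*Proof.* The gyrator terms cancel in the power, so

$$\tfrac l2\sum_\pm(e^p_\pm f^p_\pm+e^q_\pm f^q_\pm)=e^p_m(e^q_a-e^q_b)+e^q_a(e^p_a-e^p_m)+e^q_b(e^p_m-e^p_b)=-u^\top y .$$

The ports and flows determine all six parameters, so $\dim\mathcal D_{ab}=6$, the dimension of the flow space. The map $\pi_{ab}$ fixes functions that are constant on each half. On the Stokes–Dirac structure it gives (6), with the values of $e^p,e^q$ at $a,m,b$ as parameters. ∎

### 4.2 Hamiltonian and state space representation of the component systems

The states are also constant on each half, and $H_{ab}=\frac l2\sum_\pm\mathcal H(p_\pm,q_\pm)$ is the exact restriction of $H$. Write $p_\pm=\bar p\pm\tilde p$. Inserting $f=-\dot x$ and $e=(p,\sigma(q))$ in (6), and eliminating $e^q_m$, gives

$$\begin{gathered}
\dot{\bar p}=\omega\tilde p,\qquad\dot{\tilde p}=\omega(e^p_m-\bar p),\qquad l\omega\tilde p=\sigma(q_+)-\sigma(q_-),\\
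\tfrac l2\dot q_-=e^p_m-e^p_a,\qquad\tfrac l2\dot q_+=e^p_b-e^p_m .
\end{gathered}\tag{7}$$

Thus the mass of the element is attached to the midpoint by a linear spring with natural frequency $\omega$. Unlike the element of [5], the system is implicit, and $e^p_m$ is the multiplier of its constraint.

### 4.3 The aggregated model

Partition $Z$ into $N$ elements with lengths $h_j$, midpoints $m_j$ and frequencies $\omega_j$, and let $h=\max_jh_j$. The model $\Sigma_N$ is obtained by identifying the parameters $e^p,e^q$ at common end points. Its state is a piecewise constant function $x_N=(p_N,q_N)$, and its output is $y_N$.

Let $\mathcal V_N$ be the space of continuous piecewise affine functions with nodes $0,m_1,\dots,m_N,1$. Write $[\,\cdot\,]_j$ for the jump at $m_j$.

**Proposition 3.** *$\Sigma_N$ has $4N$ state variables and satisfies Requirements 1 and 2. Its trajectories are given by*

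$$q_N=U_z,\qquad p_{j,\pm}=\dot Y_j\pm\omega_j\big(U(m_j)-Y_j\big),$$

*where $U(t)\in\mathcal V_N$ and $Y(t)\in\mathbb R^N$ solve*

$$h_j\ddot Y_j=h_j\omega_j^2\big(U(m_j)-Y_j\big)=[\sigma(U_z)]_j,\qquad U_t|_{\partial Z}=u .\tag{8}$$

*Given $u\in C^1$, $Y(0)$, $\dot Y(0)$ and $U(0)|_{\partial Z}$, there is a unique global solution. On $[0,T]$ it satisfies $H_N(t)\le C(1+H_N(0))$, with $C$ independent of the mesh and the frequencies.*

*Proof.* The structure $\mathcal D_N$ is parametrized injectively by the $4N+2$ values of $e^p,e^q$ at end points and midpoints. The powers at interior end points cancel. The proof of Proposition 2 therefore gives Requirement 1, with $\pi_N$ defined elementwise. Requirement 2 holds by construction.

Since $\sigma$ is injective, identifying $e^q$ makes $q_N$ constant between consecutive midpoints. By (7), $\dot q_N=v_z$, where $v\in\mathcal V_N$ interpolates the inputs and the values $e^p_{m_j}$. Choose $U$ with $U_z=q_N$ and $U_t=v$, and set $Y_j=U(m_j)-\tilde p_j/\omega_j$. Then $\dot Y_j=\bar p_j$ and (7) becomes (8). These steps are reversible.

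The second equality in (8) says that $U$ minimizes the strongly convex function

$$\int_ZW(U_z)+\tfrac12\sum_jh_j\omega_j^2\big(U(m_j)-Y_j\big)^2\tag{9}$$

for its given end values. So $U$ depends smoothly on $Y$ and these values, and (8) is an ordinary differential equation for $Y$. The Hamiltonian $H_N$ equals (9) plus $\frac12\sum_jh_j\dot Y_j^2$.

Let $\tilde u=(1-z)u_L+zu_R$. From $\dot H_N=u^\top y_N$, summation by parts and (3),

$$\frac d{dt}\Big(H_N-\sum_jh_j\dot Y_j\tilde u(m_j)\Big)=\tilde u_z\int_Z\sigma(q_N)-\sum_jh_j\dot Y_j\tilde u_t(m_j)\le C(1+H_N).$$

The subtracted sum is at most $\frac12H_N+C$ in absolute value. Gronwall's inequality gives the energy bound, and hence global existence. ∎

### 4.4 Convergence of the aggregated model

The frequencies are chosen so that the oscillators dephase at a prescribed rate. For $\tau>0$ put

$$k(t)=\Big(1+\frac t\tau\Big)e^{-t/\tau},\qquad\kappa(t,z)=\sum_{m_j<z}h_j\cos(\omega_jt)-z\,k(t),$$

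$$\delta(T)=\sup_z|\partial_t^2\kappa(0,z)|+\int_0^T\sup_z|\partial_t^3\kappa(t,z)|\,dt .$$

**Definition 2.** A sequence of meshes and frequencies is *phase mixing* if there are $\tau=\tau_N\to0$ with $h\le\tau$ and $\delta(T)=o(\tau^{3/2})$ for every $T$.

**Proposition 4.** *Every sequence of meshes with $h\to0$ admits explicit phase mixing frequencies, with $\tau=h^{1/27}$.*

The construction and the proof are in Appendix A.

It remains to discretize the initial data $x_0=(p_0,q_0)$. Let $U^0\in\mathcal V_N$ interpolate $\int_0^zq_0$. Let $P^0\in\mathcal V_N$ satisfy

$$P^0|_{\partial Z}=u(0),\qquad\|P^0\|_\infty+\sqrt\tau\,\|P^0_z\|_\infty\le C,\qquad P^0\to p_0\ \text{ in }L^2(Z).\tag{10}$$

To obtain $P^0$, replace $p_0$ by the initial inputs within distance $2\sqrt\tau$ of the ends, mollify at scale $\sqrt\tau$ and interpolate. Then start (8) from

$$Y_j(0)=U^0(m_j),\qquad\dot Y_j(0)=P^0(m_j),\qquad U(0)=U^0\ \text{ on }\partial Z.\tag{11}$$

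**Theorem 1.** *Assume (W), and let the meshes and frequencies be phase mixing. Then $\Sigma_N$ satisfies Requirements 1, 2 and 3.*

*More precisely, let $x_0\in L^\infty(Z)^2$ and $u\in C^1([0,\infty))^2$, and start $\Sigma_N$ from (11). Then $x_N(0)\to x_0$ in $L^2$, and $q_N,y_N$ are bounded on finite time intervals, uniformly in $N$. Every subsequence has a further subsequence for which there is an entropy solution $(x,y)$, with dissipation measure $\mu$, such that the following hold.*

1. *For every $T$, $q_N\to q$ almost everywhere, $p_N\to p$ weakly in $L^2((0,T)\times Z)$, and $y_N\to y$ weakly-$*$ in $L^\infty(0,T)$.*
2. *As measures on $[0,\infty)\times Z$,*

$$\mathcal H(x_N)\,dz\,dt\ \rightharpoonup\ \big(\mathcal H(x)\,dz+\Theta_t(dz)\big)\,dt,\qquad\Theta_t(A):=\mu([0,t]\times A).$$

3. *For almost every $t$, $H_N(x_N(t))\to H(x(t))+\mu([0,t]\times Z)$.*

The proof is in Appendix B.

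**Remark 1.** By items 1 and 2, $\Theta$ is the weak limit of $\frac12(p_N-p)^2$. The variance of the momentum at a point is thus the total energy dissipated there so far. In particular, $p_N$ converges strongly if and only if $\mu=0$.

**Remark 2.** The passage to subsequences is the usual one in compensated compactness, and no uniqueness of bounded entropy solutions is claimed. For fixed $N$ and $u=0$, the model is Hamiltonian with compact energy levels, so almost every motion is recurrent. The irreversibility appears only in the limit.

## 5 Example: a line with zero input

With $u=0$, every $\Sigma_N$ conserves its energy exactly. In the limit, nevertheless, all available energy turns into heat. The proof adapts the scaling argument of Chen and Frid [25].

**Corollary 1.** *Let $u=0$ and $\bar q=\int_Zq_0$. Every limit in Theorem 1 satisfies*

$$\mu([0,\infty)\times Z)=H(x_0)-W(\bar q),$$

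*and $x(t)\to(0,\bar q)$ in $L^2(Z)$ as $t\to\infty$ outside a null set. In particular, $\mu\ne0$ unless $x_0=(0,\bar q)$.*

*Proof.* Extend $p$ oddly and $q$ evenly to $2$-periodic functions of $z$. By the last paragraph of Section B.4, $x$ is bounded for all time, and each $\partial_t\eta(x)-\partial_z\psi(x)$ is a measure of mass at most $C_\eta\lambda$ on $(0,\lambda)^2$ for $\lambda\ge1$.

Hence $x^\lambda(t,z)=x(\lambda t,\lambda z)$, $\lambda\in\mathbb N$, satisfies the hypothesis of Proposition 1 on $(0,1)^2$. The mean of $x(t)$ over a period is $(0,\bar q)$, so this constant is the weak limit of $x^\lambda$. Along a subsequence the convergence holds almost everywhere, and

$$\frac1\lambda\int_0^\lambda H(x(t))\,dt=\iint_{(0,1)^2}\mathcal H(x^\lambda)\to W(\bar q).$$

By (5), $H(x(t))$ is essentially nonincreasing, so it tends to $W(\bar q)$. This gives the formula for $\mu$. Finally, uniform convexity gives $\|x(t)-(0,\bar q)\|_2^2\le C\big(H(x(t))-W(\bar q)\big)$. ∎

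For comparison, call a discretization *compatible* if its states lie in subspaces $\mathcal P_N$ and $\mathcal Q_N\ni1$ of $L^\infty(Z)$, and there are efforts $e_N^p,e_N^q\in H^1(Z)$ with

$$\dot p_N=\partial_ze^q_N,\qquad\dot q_N=\partial_ze^p_N,\qquad e^p_N-p_N\perp\mathcal P_N,\qquad e^q_N-\sigma(q_N)\perp\mathcal Q_N .$$

The element of [3] is compatible. So is the element of [5] with the shape functions of its Appendix A, because the derivatives of its effort shape functions span its flow spaces.

**Proposition 5.** *Consider compatible models with $e_N^p|_{\partial Z}=0$ and $H(x_N(0))\to H(x_0)$. Suppose that on $(0,T)\times Z$ the $q_N$ are uniformly bounded, $q_N\to q$ almost everywhere and $p_N\to p$ weakly in $L^2$. If $(p,q)$ is a weak solution with $u=0$, then $H(x(t))=H(x_0)$ for almost every $t<T$.*

*Proof.* Both $H(x_N)$ and $\bar q_N=\int_Zq_N$ are constant in time. The function $D_N=\int_0^z(q_N-\bar q_N)$ vanishes on $\partial Z$ and satisfies $\partial_tD_N=e^p_N$. Therefore

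$$\frac d{dt}\int_Zp_ND_N=\int_Zp_N^2-\int_Z\sigma(q_N)(q_N-\bar q_N).$$

The limit satisfies the same identity. To see this, test its momentum equation with $\chi(t)D$, where $\chi\in C_c^1(0,T)$ and $D=\int_0^z(q-\bar q)$ is Lipschitz with $D_t=p$.

Since $D_N\to D$ in $L^2$, comparison of the two identities gives $\iint\chi p_N^2\to\iint\chi p^2$. Hence $\int\chi H(x)\,dt=\lim\int\chi H(x_N)\,dt=H(x_0)\int\chi\,dt$. ∎

So, except for a constant state at rest, the solutions of Corollary 1 are not global limits of compatible models in the sense of Theorem 1. The gyrator in (6) breaks the virial identity used in this proof.

## 6 Conclusions

For hardening wave equations in 1D, an exact power balance is consistent with convergence to entropy solutions. A constant Dirac structure and the exact Hamiltonian suffice, and the difference between the discrete energy and the energy of the limit is identified locally as heat.

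The result has several limitations. The kinetic energy must be quadratic, because this makes the oscillators linear. The hardening condition is needed for the bounded invariant regions. The frequencies depend on the mesh size, and the heat does not act back on the stress as it would in a gas. The exponent $1/27$ comes from crude quadrature bounds, so the theorem establishes a principle and does not yet give an efficient solver. The best exponent, other constitutive laws and higher dimensions remain open.

## Appendix A. Construction of the frequencies

The function $k$ is the cosine transform of a probability density:

$$k(t)=\int_0^\infty\cos(\omega t)\rho(\omega)\,d\omega,\qquad\rho(\omega)=\frac{4\tau}{\pi(1+\tau^2\omega^2)^2}.$$

Let $\tau=h^{1/27}$ and $\Lambda=\tau^{-5}$. Let $\rho_\Lambda$ be $\rho$ conditioned on $(0,\Lambda]$, and write $\langle g\rangle=\int g\rho_\Lambda$. Let $\Omega:(0,1]\to(0,\Lambda]$ be the quantile function of $\rho_\Lambda$. Define the $\tau^5$-periodic function $\tilde\omega$ by $\tilde\omega(z)=\Omega(z/\tau^5)$ on $(0,\tau^5]$, and set

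$$\omega_j:=\tilde\omega(m_j).$$

The frequencies thus sweep once through their distribution in each period.

*Proof of Proposition 4.* Let $g(\omega)$ be either $\omega^2$ or $\omega^3\sin\omega t$ with $t\le T$. These are the functions that occur in $\delta(T)$. We take $\tau$ small, and constants may depend on $T$.

*Quadrature.* The supremum and the variation of $g$ on $[0,\Lambda]$ are at most $C\Lambda^4$. Those of $g\circ\tilde\omega$ on $Z$ are therefore at most $C\tau^{-5}\Lambda^4=C\tau^{-25}$. Hence

$$\Big|\sum_{m_j<z}h_jg(\omega_j)-\int_0^zg\circ\tilde\omega\Big|\le Ch\tau^{-25}=C\tau^2 .$$

*Periodicity.* The mean of $g\circ\tilde\omega$ over a period is $\langle g\rangle$, and $\langle|g|\rangle\le C\tau^{-3}|\log\tau|$. So

$$\Big|\int_0^zg\circ\tilde\omega-z\langle g\rangle\Big|\le2\tau^5\langle|g|\rangle\le C\tau^2|\log\tau| .$$

*Truncation.* We have $\rho\le C\tau^{-3}\omega^{-4}$, so $\epsilon:=\int_\Lambda^\infty\rho\le C\tau^{12}$. Since $-k''(0)=\int\omega^2\rho=\tau^{-2}$,

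$$|\langle\omega^2\rangle+k''(0)|\le C(\epsilon\tau^{-2}+\tau^{-3}\Lambda^{-1})\le C\tau^2.$$

For $t>0$,

$$(1-\epsilon)\langle\omega^3\sin\omega t\rangle=k'''(t)-I(t),\qquad I(t):=\int_\Lambda^\infty\omega^3\rho\,\sin\omega t\,d\omega .$$

The improper integral converges locally uniformly in $t>0$, because $\omega^3\rho$ decreases to zero on $[\Lambda,\infty)$. The second mean value theorem gives $|I(t)|\le C\tau^{-3}/(\Lambda t)$. For $t<1/\Lambda$, splitting the integral at $1/t$ gives $|I(t)|\le C\tau^{-3}$. Thus $\int_0^T|I|\le C\tau^2|\log\tau|$. Also $\epsilon\int_0^\infty|k'''|\le C\tau^{10}$.

Together these estimates give $\delta(T)\le C\tau^2|\log\tau|=o(\tau^{3/2})$. ∎

## Appendix B. Proof of Theorem 1

Requirements 1 and 2 were proved in Proposition 3. Fix $T$ and write $\delta=\delta(T)$ and $v=U_t$. Constants may depend on $T$, $W$ and the data, but not on $N$. Subsequences are chosen diagonally over $T\in\mathbb N$.

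The function $U^0$ is a competitor in (9). By Jensen's inequality and (10),

$$H_N(0)\le\tfrac12\sum_jh_jP^0(m_j)^2+\int_ZW(U^0_z)\le H(x_0)+o(1).\tag{B.1}$$

Proposition 3 then bounds $H_N$, $\|p_N\|_2$ and $\|U\|_{H^1(Z)}$ on $[0,T]$.

### B.1 Phase mixing

Define $\bar Y(t)\in\mathcal V_N$ by

$$(1+\tau\partial_t)^2\bar Y=U+2\tau P^0,\qquad\bar Y(0)=U^0,\qquad\bar Y_t(0)=P^0 .\tag{B.2}$$

For a smooth function $K(t)$ with $K(0)=1$ and $K'(0)=0$, put

$$\mathcal Y_K=KU^0+\Big(\int_0^tK\Big)P^0-K'*U,$$

where $*$ denotes convolution over $[0,t]$. By Duhamel's formula, $Y_j=\mathcal Y_{\cos\omega_jt}(m_j)$.

Likewise $\bar Y=\mathcal Y_k$. Indeed, $-k'$ is the Green's function of $(1+\tau\partial_t)^2$, and this operator maps $k$ to $0$ and $\int_0^tk$ to $2\tau$. Differentiation gives

$$\begin{aligned}
\partial_t^2\mathcal Y_K&=K''U^0+K'P^0-K''(0)U-K'''*U,\\
\partial_t^3\mathcal Y_K&=K'''\,(U^0-U(0))+K''P^0-K''(0)v-K'''*v .
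\end{aligned}\tag{B.3}$$

Define the continuous stress $S$ and its error $r$ by

$$S(t,z)=\sigma(q_N(t,0))+\int_0^z\bar Y_{tt},\qquad r=\sigma(q_N)-S=\sum_{m_j<z}h_j\ddot Y_j-\int_0^z\bar Y_{tt}.$$

By (B.3), each term of $r$ and $r_t$ is of the form $\int_{[0,z)}\phi\,d_z(\partial_t^n\kappa)$, or a time convolution of such terms. Put $a_n(t)=\sup_z|\partial_t^n\kappa(t,z)|$. Integration by parts gives

$$\Big|\int_{[0,z)}\phi\,d_z(\partial_t^n\kappa)\Big|\le Ca_n(t)\|\phi\|_{H^1}.$$

We have $\int_0^Ta_3\le\delta$ and $a_2\le\delta$. Since $\partial_t\kappa(0,\cdot)=0$, also $a_1\le T\delta$. Using $\|P^0\|_{H^1}\le C\tau^{-1/2}$, we obtain

$$\sup_{t\le T}\|r\|_\infty\le C\delta\tau^{-1/2}=o(\tau),\qquad\int_0^T\|r_t\|_\infty\,dt\le C\tau+C\delta\int_0^T\|v\|_{H^1}\,dt .\tag{B.4}$$

### B.2 Reduction to the Yosida approximation

Set

$$P=\bar Y_t,\qquad\hat p=P+\tau P_t,\qquad Q=q_N-\tau\hat p_z,\qquad\hat q=\sigma^{-1}(S),$$

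and let $X=(P,Q)$, $\hat x=(\hat p,\hat q)$ and $d=(0,q_N-\hat q)$.

Differentiating (B.2) gives $\hat p+\tau\hat p_t=v$. Hence $Q_t=v_z-\tau\hat p_{zt}=\hat p_z$. Also $P_t=S_z$ by the definition of $S$. Therefore

$$X_t=\partial_zG(\hat x)=\frac{\hat x-X+d}{\tau},\qquad\|d\|_\infty\le\frac{\|r\|_\infty}{\sigma'(0)}=o(\tau).\tag{B.5}$$

For $d=0$ this is the Yosida approximation of (2): $\hat x$ is one implicit Euler step from $X$, and $X$ relaxes towards $\hat x$. As functions of $z$, all quantities are piecewise smooth, and $\hat x$ is continuous.

At $t=0$, (B.2) gives $\tau\hat p(0)=\tau P^0+U(0)-U^0$. It follows that

$$X(0)=(P^0,\ U^0_z-\tau P^0_z),$$

which is bounded and tends to $x_0$ in $L^2$.

It also follows that $\hat p(0)=u(0)$ on $\partial Z$, where $\hat p+\tau\hat p_t=u$. Let $\hat u$ be affine in $z$ and equal to $\hat p$ on $\partial Z$. Then $\hat u,\hat u_z,\hat u_t$ are bounded, and $|\hat u-u|\le C\tau$ on $\partial Z$.

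### B.3 Uniform bounds

Put $X^\circ=X-(\hat u,0)$ and $x^\circ=\hat x-(\hat u,0)$. The first component of $x^\circ$ vanishes on $\partial Z$. By (B.5),

$$\tau\,\partial_zG(x^\circ)=x^\circ-(X^\circ-d_1),\qquad\tau X^\circ_t=(x^\circ+d_2)-X^\circ,\tag{B.6}$$

where $d_1=d-\tau(0,\hat u_z)$ and $d_2=d-\tau(\hat u_t,0)$. Thus $\varepsilon:=\|d_1\|_\infty+\|d_2\|_\infty\le C\tau$.

Let $w_\pm=p\pm\Phi(q)$ be the Riemann invariants, and put

$$\Gamma=|p|+|\Phi(q)|=\max(|w_+|,|w_-|).$$

By (3), $\Gamma$ is convex and $\log(1+\Gamma)$ is globally Lipschitz. We claim that at each time

$$\max_z\Gamma(x^\circ)\le\operatorname*{ess\,sup}_z\Gamma(X^\circ-d_1).\tag{B.7}$$

Let the maximum be attained at $z^*$, with $x^*=x^\circ(z^*)$. Choose one of the invariants $w_\pm$ and $s\in\{1,-1\}$ such that $\Gamma(x^*)=s\,w_\pm(x^*)$. At an end point $w_+=-w_-$, so we may choose $w_+$ if $z^*=0$ and $w_-$ if $z^*=1$.

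The function $s\,w_\pm(x^\circ)$ has a maximum at $z^*$. Use derivatives and limits from the right for $w_+$, and from the left for $w_-$. With $g=s\nabla w_\pm(x^*)$,

$$g\cdot\partial_zG(x^\circ)=\pm\sqrt{\sigma'}\;\partial_z\big(s\,w_\pm(x^\circ)\big)\le0 .$$

By (B.6), $g\cdot(X^\circ-d_1-x^*)\ge0$ at $z^*$. The smooth function $s\,w_\pm$ touches the convex function $\Gamma$ from below at $x^*$, so $g$ is a subgradient of $\Gamma$ there. This proves (B.7).

Let $M(t)=1+\operatorname{ess\,sup}_z\Gamma(X^\circ)$. By (B.7), $1+\Gamma(x^\circ+d_2)\le e^{C\varepsilon}M$. The second equation of (B.6) expresses $X^\circ(t)$ as an average of $X^\circ(0)$ and the past values of $x^\circ+d_2$. Jensen's inequality gives

$$M(t)\le e^{-t/\tau}M(0)+\frac{e^{C\varepsilon}}\tau\int_0^te^{-(t-t')/\tau}M(t')\,dt'.$$

Gronwall's inequality, applied to $e^{t/\tau}M$, yields

$$M(t)\le M(0)\exp\!\big((e^{C\varepsilon}-1)\,t/\tau\big)\le C .\tag{B.8}$$

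Hence $X$, $\hat x$, $q_N$ and $y_N$ are uniformly bounded on $[0,T]$.

### B.4 Compactness and entropy inequalities

For an entropy pair, let $B_\eta$ be the mean of the Hessian of $\eta$ over the segment from $X$ to $\hat x$. By (B.5),

$$\partial_t\eta(X)-\partial_z\psi(\hat x)=\big(\nabla\eta(X)-\nabla\eta(\hat x)\big)\cdot X_t=-\tau X_t\cdot B_\eta X_t+X_t\cdot B_\eta d .\tag{B.9}$$

Take $\eta=\mathcal H$ and integrate over $(0,T)\times Z$. The boundary flux $\hat pS$ is bounded, and $B_{\mathcal H}\ge\min(1,\sigma'(0))I$. With norms in $L^2((0,T)\times Z)$, this gives $\tau\|X_t\|^2\le C+C\tau\|X_t\|$. Consequently

$$\tau\|X_t\|^2\le C,\qquad\|\hat x-X\|\le C\sqrt\tau,\qquad\|d\|_\infty\|X_t\|\to0.\tag{B.10}$$

For every entropy pair, the right side of (B.9) is therefore bounded in $L^1$, and $\partial_z(\psi(\hat x)-\psi(X))\to0$ in $H^{-1}$. By Proposition 1, along a subsequence $X$ and $\hat x$ converge boundedly almost everywhere to some $x=(p,q)$. Then $q_N\to q$ as well. We may also assume that $y_N\to y$ weakly-$*$.

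On $\partial Z$ we have $\hat p\to u$ uniformly and $(-S(\cdot,0),S(\cdot,1))=y_N+o(\tau)$. Passing to the limit in $X_t=\partial_zG(\hat x)$ shows that $(x,y)$ is a weak solution.

In (B.9) the last term tends to zero in $L^1$, and for convex $\eta$ the preceding term is nonpositive. This gives the entropy inequalities. For $\eta=\mathcal H$ it gives (4), where $\mu$ is the weak limit of $\tau X_t\cdot B_{\mathcal H}X_t$. So $(x,y)$ is an entropy solution.

To identify the weak limit of $p_N$, note that

$$\int_0^zp_N=\sum_{m_j<z}h_j\dot Y_j+O(\sqrt h),\qquad\sum_{m_j<z}h_j\dot Y_j-\int_0^zP=O(h/\sqrt\tau)+\int_0^tr .$$

Since $p_N$ is bounded in $L^2(Z)$, it follows that $p_N(t)-P(t)\rightharpoonup0$ for every $t$. This proves item 1.

At $t=0$ we have $p_N(0)\rightharpoonup p_0$. Since $\hat p$ is bounded, also $q_N(0)=Q(0)+\tau\hat p_z(0)\rightharpoonup q_0$. By (B.1) and the uniform convexity of $\mathcal H$, $x_N(0)\to x_0$ in $L^2$. As $q_N(0)$ is bounded, $\mathcal H(x_N(0))\to\mathcal H(x_0)$ in $L^1$. Item 3 now follows from $\dot H_N=u^\top y_N$ and (5).

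Finally, we record what Corollary 1 needs. If $u=0$, then $\hat u=0$ and $\varepsilon=o(\tau)$. By (B.8), the upper limits as $N\to\infty$ of $\|X\|_\infty$ and $\|\hat x\|_\infty$ are bounded independently of $T$. The same holds for $\tau\|X_t\|^2$, because the boundary flux vanishes. Since $\hat p=0$ on $\partial Z$, equations (B.5) and (B.9) remain valid for the odd–even periodic extensions. So the extended limit is bounded for all time, and $\partial_t\eta(x)-\partial_z\psi(x)$ has mass at most $C_\eta$ per spatial period on $(0,\infty)$.

### B.5 Identification of the heat

The kinetic energy of element $j$ is $E_j=\frac{h_j}2\big(\dot Y_j^2+\omega_j^2(U(m_j)-Y_j)^2\big)$. By (8), $\dot E_j=[\sigma(q_N)]_j\,v(m_j)$. This gives the exact local balance

$$\partial_t\Big(W(q_N)+\sum_jE_j\delta_{m_j}\Big)=\partial_z\big(\sigma(q_N)\,v\big),\tag{B.11}$$

where $\delta_{m_j}$ is the Dirac mass. The boundary powers are $u_Ly_{N,L}$ and $u_Ry_{N,R}$. To pass to the limit in the flux we need a bound on $v$.

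Differentiating $\sigma(q_N)=S+r$ in time gives $\sigma'(q_N)v_z=S_t+r_t$. Moreover $S_{tz}=P_{tt}=\tau^{-2}(v-2\hat p+P)$. Multiply the first identity by $(v-\tilde u)_z$ and integrate by parts, using $v=\tilde u$ on $\partial Z$:

$$\int_Z\sigma'(q_N)\,v_z(v-\tilde u)_z+\frac1{\tau^2}\int_Z(v-2\hat p+P)(v-\tilde u)=\int_Zr_t\,(v-\tilde u)_z .$$

By the uniform bounds of Section B.3,

$$\|v_z\|_2+\tau^{-1}\|v\|_2\le C\big(\tau^{-1}+\|r_t\|_\infty\big).$$

Insert this in (B.4) and use $\delta\to0$ to absorb the term with $r_t$. The result is $\int_0^T\|r_t\|_\infty\,dt\le C\sqrt\tau$.

Now split $v$ according to whether $\tau\|r_t(t)\|_\infty\le1$ or not. The first part is bounded in $L^2((0,T)\times Z)$, and the second tends to zero in $L^1$. Since $v=\hat p+\tau\hat p_t\to p$ in distributions, the first part tends weakly to $p$. Also $\sigma(q_N)\to\sigma(q)$ boundedly almost everywhere. Therefore $\sigma(q_N)v\to\sigma(q)p$ weakly in $L^1$.

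The measures $\sum_jE_j\delta_{m_j}$ and $\frac12p_N^2\,dz$ have the same mass on each element, so they have the same weak limits. Along a further subsequence, $\mathcal H(x_N)\rightharpoonup\mathcal H(x)+\Theta$ for a measure $\Theta\ge0$ on $[0,\infty)\times Z$.

Test (B.11) with $\varphi\in C_c^1([0,\infty)\times Z)$, pass to the limit and subtract (4). This leaves

$$\int\varphi_t\,d\Theta=-\int\varphi\,d\mu .$$

Choose $\varphi(t,z)=\int_t^\infty\chi(t',z)\,dt'$ with $\chi\in C^1_c([0,\infty)\times Z)$ arbitrary. Then $\Theta=\Theta_t(dz)\,dt$ with $\Theta_t(A)=\mu([0,t]\times A)$. This is item 2, and the proof is complete. ∎
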